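# Clustered Null Vectors of the Delsarte-Goethals Frame at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The Delsarte-Goethals frame (DGF) is a deterministic compressive sensing matrix with $N=2^m$ rows. Duarte, Jafarpour, and Calderbank gave sufficient conditions for a pair of Haar wavelets to lie in its null space, and the null vectors they exhibited have at least $N/8$ nonzero entries. In this paper we determine, within a factor of two, how many dyadic clusters of any given length $L\le N$ are needed to support a real null vector. The answer is a rank invariant of the matrices that define the frame, and it is exact for vectors confined to two bases. For the full DGF of order $r$ in polynomial coordinates with $m$ odd, we find null Haar pairs with only $2\sqrt{2N}$ nonzero entries, which is the minimum for fixed $r$ and large $m$. We also show that the sparsest real null vector of the full DGF has $\Theta(2^{-r}\sqrt N)$ nonzero entries. This number is within a factor $1+2^{-e}$ of $2^{-r}\sqrt N$ whenever $4e$ divides $m$ and $4e\le m-2r$. Finally, we construct a deterministic linear raster scanning with a worst-case guarantee at every scale.

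## I. Introduction

Compressive sensing (CS) [2] recovers a sparse vector $f\in\mathbb R^{\mathcal C}$ from $N\ll\mathcal C$ linear measurements $y=\Phi f$. Two vectors are indistinguishable precisely when their difference lies in the null space $\mathcal N(\Phi)$. The sparse vectors in this space therefore limit every recovery algorithm.

The Delsarte-Goethals frame (DGF) [3] is a union of orthogonal bases with low coherence and fast transforms. Average-case results show that it preserves most sparse vectors [4], [5]. Such results say little about a prescribed family of supports, such as the long runs of large wavelet coefficients that occur in imaging.

Duarte, Jafarpour, and Calderbank [1] showed that clustered supports do cause failures. Their Theorem 1 gives sufficient conditions for two Haar wavelets of a common scale to cancel under the DGF. The conditions hold automatically at coarse scales, where the resulting vectors have at least $4N$ nonzero entries. At finer scales they are systems of congruences whose solvability is left open, and a computer search in [1] found no solution with fewer than $N/8$ nonzero entries. Coherence, on the other hand, only excludes null vectors with up to $2^{-r}\sqrt N$ nonzero entries, where $r$ is the order of the frame. The construction of more general sparse null vectors is posed in [1] as further work.

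In this paper we close this gap up to constant factors. All null vectors below are real, as in [1].

- For any choice of bases and any dyadic cluster length $L\le N$, we determine within a factor of two the least number of clusters that support a null vector (Theorem 1). We also solve the congruences of [1] and count their solutions (Proposition 1).
- For the full frame in polynomial coordinates, clustered null vectors with $O(\sqrt N)$ nonzero entries exist for every dyadic $L\le\sqrt N$. For odd $m$ two Haar wavelets suffice, and we find the exact minimum sparsity of such a pair when $m$ is large compared with $2^r$ (Theorem 2).
- We determine the sparsity of the sparsest null vector of every full DGF within a factor of two. The factor improves to $1+2^{-e}$ when $4e\mid m$ and $4e\le m-2r$ (Theorem 3).
- A deterministic reordering of the columns inside each basis raises the required number of clusters to $\sqrt{N/L}$, up to a factor depending on the order and the number of bases (Theorem 4).

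Section II fixes notation and reviews earlier work. Section III states the null space results, and Section IV applies them to raster scanning. Section V compares them with the experiments of [1], and Section VI concludes. Proofs are in the appendices.

## II. Background and Related Work

### A. The Delsarte-Goethals Frame

Let $N=2^m$, let $\xi$ be a primitive element of $\mathbb F_N$, and let $\mathrm{Tr}$ be the absolute trace. Following [3], we use *polynomial coordinates*: $x=(x_0,\dots,x_{m-1})\in\mathbb F_2^m$ is identified with $\sum_j x_j\xi^j$. A binary symmetric matrix $P$ is identified with the form $P(x,y)=xPy^\top \bmod 2$. For $0\le r<m/2$, the vector space $DG(m,r)$ consists of the forms

$$P(x,y)=\mathrm{Tr}\Big(a_0xy+\sum_{t=1}^r a_t\big(xy^{2^t}+x^{2^t}y\big)\Big),\qquad a_t\in\mathbb F_N. \tag{1}$$

Members of $DG(m,0)$ are called *Kerdock* matrices. The radical of a nonzero form (1) consists of roots of a nonzero polynomial of degree at most $4^r$, so its rank is at least $m-2r$ [3, Theorem 5]. This argument applies to even and odd $m$ alike.

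Given a set $\mathcal P$ of $R\ge2$ binary symmetric $m\times m$ matrices, let $\Phi$ be the matrix with $\mathcal C=RN$ columns

$$\Phi_{P,b}(x)=i^{\,xPx^\top+2bx^\top},\qquad P\in\mathcal P,\ b\in\mathbb F_2^m,$$

where the exponent is computed modulo 4. The columns with a fixed $P$ form an orthogonal basis $\Gamma_P$, listed in lexicographic order of $b$. We write $DGF(m,r)$ for the *full* frame, with $\mathcal P=DG(m,r)$. Its normalized columns have coherence at most $\mu=2^r/\sqrt N$.

We set $\mathcal N(\Phi)=\{f\in\mathbb R^{\mathcal C}:\Phi f=0\}$. The Gray map of [1] is the restriction of the injective real-linear map $z\mapsto(\operatorname{Re}z+\operatorname{Im}z,\operatorname{Re}z-\operatorname{Im}z)$. Hence the Gray-mapped frame has the same null space.

### B. Dyadic Clusters and Haar Wavelets

Fix $0\le d\le m$ and put $L=2^{m-d}$. The *cluster* $(P,a)$, with $a\in\mathbb F_2^d$, is the set of $L$ adjacent columns of $\Gamma_P$ whose label $b$ begins with $a$. In the notation of [1] it is a dyadic column interval at scale $s=\log_2R+d$. For $d<m$, the Haar wavelet $\psi_{P,a}$ equals $L^{-1/2}$ on the first half of this cluster, $-L^{-1/2}$ on the second half, and zero elsewhere.

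We denote by $\kappa_d$ the least number of clusters of length $2^{m-d}$ whose union supports a nonzero vector of $\mathcal N(\Phi)$. Thus $\kappa_m$ is the *spark* of $\Phi$ over the reals.

### C. Sparse Null Vectors in Unions of Bases

A frame of coherence at most $\mu$ has spark at least $1+1/\mu$ [6], and a union of two bases has spark at least $2/\mu$ [7]. The classical extremal example for two bases is the Dirac comb [8]. Theorem 1 adapts these ideas, and that of block coherence [9], to the clusters of the DGF. Theorem 2 relies on the known fact that Kerdock matrices can be taken to be Hankel [10].

Gribonval and Nielsen [11] proved the lower bound $(1+1/n)/\mu$ for unions of $n+1$ bases. Shen, Yu, Shen, and Li [12], and then Zhang and Ge [13], attained it for $n=2^e$ with dictionaries designed for that purpose. These are the closest predecessors of Theorem 3. Our construction has the same ratio $1+2^{-e}$ and, like that of [12], cancels terms in pairs indexed by the roots of a quadratic. The new step is to realize such a dependency inside the DGF itself, for every admissible order $r$.

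## III. Clustered Null Vectors at Every Scale

Let $P^{[d]}$ be the upper left $d\times d$ corner of $P$. With ranks taken over $\mathbb F_2$, define

$$\rho_d=\min_{P\ne P'\in\mathcal P}\operatorname{rank}(P-P')^{[d]},\qquad q_d=2^{\lceil\rho_d/2\rceil}.$$

Our main result says that this single number governs all null vectors built from clusters of length $2^{m-d}$. It is proven in Appendix A.

**Theorem 1.** *Let $\mathcal P$ be any set of at least two binary symmetric $m\times m$ matrices, let $0\le d\le m$, and consider clusters of length $2^{m-d}$.*

1. *Every real vector $f$ supported on $k$ clusters satisfies*
$$\Big|\tfrac1N\|\Phi f\|_2^2-\|f\|_2^2\Big|\le\frac{k-1}{q_d}\,\|f\|_2^2 .$$
2. *Some vector of $\mathcal N(\Phi)$ equals $1$ on $q_d$ clusters of one basis, $-1$ on $q_d$ clusters of another, and $0$ elsewhere.*
3. *Every nonzero vector of $\mathcal N(\Phi)$ that is confined to two bases meets at least $2q_d$ clusters.*

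*In particular,*

$$q_d<\kappa_d\le 2q_d. \tag{2}$$

In words, the measurements distinguish all real vectors that occupy at most $q_d/2$ clusters, but they confuse two vectors that occupy $q_d$ clusters each. Neither constant in (2) can be improved. The upper bound is an equality when $R=2$, and Theorem 3 shows that $\kappa_d/q_d$ can be arbitrarily close to $1$.

For the Haar pairs of [1] there is an exact criterion. Matrix entries are indexed from $0$.

**Proposition 1.** *Let $0\le d<m$, and let $(P,a)$ and $(P',a')$ be distinct clusters. The sum $\psi_{P,a}+\psi_{P',a'}$ is never in $\mathcal N(\Phi)$. The difference is in $\mathcal N(\Phi)$ if and only if*

$$P^{[d]}=P'^{[d]},\qquad P_{dd}=P'_{dd}, \tag{3}$$

*and $a_j+P_{jd}=a'_j+P'_{jd}$ in $\mathbb F_2$ for all $j<d$. Hence each pair of distinct matrices satisfying (3) accounts for exactly $2^d$ null Haar pairs.*

We next evaluate these conditions for Delsarte-Goethals sets. Put $M=2^{\lceil m/2\rceil}$, so that $M=\sqrt N$ for even $m$ and $M=\sqrt{2N}$ for odd $m$. The following result is proven in Appendix B.

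**Theorem 2.** *In polynomial coordinates, the following hold.*

1. *If $1\le d<m$ and $\mathcal P$ contains more than $4^d$ Kerdock matrices, then $\mathcal N(\Phi)$ contains a difference of two Haar wavelets with $2N/2^d$ nonzero entries. For odd $m\ge3$, $DGF(m,r)$ has such a null vector with $2M=2\sqrt{2N}$ nonzero entries.*
2. *For $DGF(m,r)$ and every cluster length $L=2^{m-d}\le M$,*
$$2^{-r}M<L\,\kappa_d\le 2M .$$
3. *If $m>6(2^{r+1}+r-2)$, then no nonzero null vector of $DGF(m,r)$ is supported on two clusters of a common length less than $M$.*

Thus, for fixed $r$ and large odd $m$, the sparsest null pair of Haar wavelets of a common scale has exactly $2\sqrt{2N}$ nonzero entries.

The proof in [1] remarks that pairs with equal offsets $a=a'$ require $d\le 2r$. That remark, which the sufficient conditions of [1] do not need, is incorrect. By Proposition 1 such a pair is null exactly when $P^{[d+1]}=P'^{[d+1]}$. Two distinct Kerdock matrices satisfy this whenever $2d+1<m$, since that corner is Hankel and is determined by $2d+1$ bits.

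At the finest scale we can recover the factor $2^r$ in Theorem 2 and, for suitable $m$, identify the leading constant. The proof is in Appendix C.

**Theorem 3.** *Let $\Phi=DGF(m,r)$ with $0\le r<m/2$.*

1. *The real spark satisfies $2^{-r}M<\kappa_m\le 2^{1-r}M$.*
2. *If $e\ge1$, $4e\mid m$, and $4e\le m-2r$, then*
$$2^{-r}\sqrt N<\kappa_m\le(1+2^{-e})\,2^{-r}\sqrt N .$$
3. *If in addition $r=0$, then in polynomial coordinates every cluster length $L=2^{m-d}\le\frac12N^{1/(4e)}$ satisfies*
$$\sqrt N<L\,\kappa_d\le(1+2^{-e})\sqrt N .$$

For the Kerdock frame with $4\mid m$, taking $e=m/4$ gives

$$\sqrt N<\kappa_m\le\sqrt N+N^{1/4}.$$

For example, the spark of the full $DGF(16,0)$, which has $65536$ rows, lies between $257$ and $272$.

If $m$ is a power of two and $m-2r\ge4$, we may take $e$ to be the largest power of two with $4e\le m-2r$. This gives $1<\mu\kappa_m\le1+\mu^{1/4}$ for every such order $r$. The bounds in part 2 also hold for the complex spark, by [6].

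## IV. Application: Compressive Imaging

Wavelet coefficients of images are clustered, and [1] proposes permuting them before measurement. The benefit is shown there by experiment. Theorem 1 allows us to choose a permutation with a worst-case guarantee.

Given an ordered basis $w_0,\dots,w_{m-1}$ of $\mathbb F_2^m$, sort the columns of every $\Gamma_P$ lexicographically by $(bw_0^\top,\dots,bw_{m-1}^\top)$. We call this a *linear raster scanning*. It is described by $m^2$ bits and preserves the fast Walsh-Hadamard implementation. Theorem 1 holds for it, with the same proof, once $P^{[d]}$ is read as the restriction of $P$ to $\operatorname{span}(w_0,\dots,w_{d-1})$. The next result is proven in Appendix D.

**Theorem 4.** *Let $\mathcal P\subseteq DG(m,r)$, and let $D\ge1$ be the number of distinct nonzero differences of its members. Write $L=2^{m-d}$. Every linear raster scanning has $\kappa_d\le2\sqrt{2N/L}$. A deterministic algorithm using at most $mND$ rank computations finds one with*

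$$\kappa_d>2^{-r-1-\sqrt{\frac12\log_2(3D)}}\,\sqrt{N/L}\qquad\text{for all }0\le d\le m .$$

For bounded $R$ and $r$, this scanning is optimal among linear scannings up to a constant factor. For the full Kerdock frame with $m$ even and $L=\sqrt N$, two clusters support a null vector in polynomial coordinates, whereas $N^{1/4-o(1)}$ are needed after reordering. Frames with comparable block coherence were previously built from Kronecker products [14]. Here only the order of the columns changes.

## V. Comparison with Experimental Results

We report no new experiments, but Proposition 1 can be checked against the exhaustive search of [1]. Suppose that $\mathcal P$ is a vector space and that $h_d$ of its members have $P^{[d]}=0$ and $P_{dd}=0$. Then the number of null Haar pairs with $2N/2^d$ nonzero entries is $2^{d-1}R(h_d-1)$. The last row of [1, Table I], where $m=7$, $r=1$, and $R=128$, has this form:

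| $d$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Count in [1] | 8128 | 16256 | 16128 | 7680 | 1024 |
| Implied $h_d$ | 128 | 128 | 64 | 16 | 2 |

Here $h_d=2^{7-d(d-1)/2}$. These are the values for a seven-dimensional space of zero-diagonal matrices on which the six entries above the diagonal of $P^{[4]}$ are independent. Since [1] does not list its matrices, this is only a consistency check.

For $m=7$ and $r=1$, inequality (5) below gives $\rho_5\ge1$, so the observed limit of $N/8$ is exact in that case. It does not persist. By Theorem 2, the full $DGF(13,1)$ has a null Haar pair with $N/32$ nonzero entries.

## VI. Conclusions and Further Work

The number of clusters needed for a real null vector of the DGF is determined, within a factor of two, by the ranks of corners of its defining matrices. For the full frame of fixed order in polynomial coordinates, the sparsest clustered null vectors have $\Theta(\sqrt N)$ nonzero entries at every dyadic cluster length up to $\sqrt N$.

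We have not found the exact spark. When $4\nmid m$, our bounds on it still differ by a factor of two. For large $r$, the value of $\rho_d$ in polynomial coordinates at intermediate scales also remains open.

## Appendix A: Proof of Theorem 1 and Proposition 1

### A. Chirps

Let $B$ be a symmetric bilinear form on a finite binary vector space $V$. A *$B$-chirp* is a nowhere vanishing function $g:V\to\mathbb C$ with

$$g(x+y)=(-1)^{B(x,y)}g(x)g(y).$$

Then $g(0)=1$ and $g(x)^2=\pm1$, so the values of $g$ are powers of $i$. If $g'$ is a $B'$-chirp, then $g\overline{g'}$ is a $(B+B')$-chirp. In particular, two $B$-chirps differ by a character.

Since $P$ is symmetric, $xPx^\top \bmod 4$ depends only on $x \bmod 2$, and expanding it at $x+y$ shows that $i^{xPx^\top}$ is a $P$-chirp. Hence every symmetric form has chirps, and the columns of $\Gamma_P$ are exactly the $P$-chirps on $\mathbb F_2^m$. Let $W_d$ be the span of the first $d$ coordinate vectors. A cluster is then the set of all $P$-chirps with a given restriction to $W_d$.

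We include proofs of three standard facts.

**Lemma 1.** *If $B$ has rank $\rho$ and $g$ is a $B$-chirp, then the real and imaginary parts of $S=\sum_{x\in V}g(x)$ have modulus at most $2^{-\lceil\rho/2\rceil}|V|$.*

*Proof.* We have

$$|S|^2=\sum_{x,y}g(x+y)\overline{g(x)}=\sum_y g(y)\sum_x(-1)^{B(x,y)}=|V|\sum_{y\in\operatorname{rad}B}g(y).$$

On the radical $g$ is a character, so $|S|^2$ is $0$ or $2^{-\rho}|V|^2$. This settles even $\rho$. If $\rho$ is odd and $S\ne0$, then $S$ is a Gaussian integer whose norm is an odd power of two. It is therefore a unit times an odd power of $1+i$, and both of its parts have modulus $|S|/\sqrt2$. □

**Lemma 2.** *Let $g$ be a $B$-chirp on a subspace $Y\subseteq V$. Exactly $[V:Y]$ $B$-chirps on $V$ extend $g$. Their sum equals $[V:Y]\,g$ on $Y$ and vanishes outside $Y$.*

*Proof.* Divide by a fixed $B$-chirp on $V$. The claim becomes the same statement for characters, where it follows from orthogonality. □

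**Lemma 3.** *A symmetric form of rank $\rho$ vanishes identically on some subspace of codimension $\lceil\rho/2\rceil$.*

*Proof.* After factoring out the radical we may assume $\dim V=\rho$. If $\rho\le1$, take the zero subspace. Otherwise the map $x\mapsto B(x,x)$, which is linear, vanishes at some $x\ne0$. The form induced on $x^\perp/\langle x\rangle$ is nondegenerate of rank $\rho-2$. Apply induction to it and take the preimage in $x^\perp$. □

### B. Proof of Theorem 1

Write $W=W_d$ and $q=q_d$. Let $f$ be real and supported on $k$ clusters. Choose a column $g_j$ in the $j$th cluster, and let $P_j$ be its matrix. The columns of that cluster are $g_j(x)(-1)^{bx^\top}$ with $b\in W^\perp$. Let $f_j(b)$ be the corresponding entries of $f$. Then

$$\Phi f=\sum_{j=1}^k\hat f_j\,g_j,\qquad \hat f_j(x)=\sum_{b\in W^\perp}f_j(b)(-1)^{bx^\top}.$$

Each $\hat f_j$ is real and constant on the cosets of $W$, and $\sum_x\hat f_j(x)^2=N\|f_j\|_2^2$.

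Fix a coset $y+W$ and indices $j\ne j'$, and put $h=g_j\overline{g_{j'}}$. If $P_j=P_{j'}$, then $h$ is a character that is nontrivial on $W$, so it sums to zero over the coset. Otherwise let $B=P_j+P_{j'}$. For $u\in W$,

$$h(y+u)=h(y)\cdot h(u)(-1)^{B(y,u)} .$$

This is a power of $i$ times a $B$-chirp on $W$, and $B$ has rank at least $\rho_d$ on $W$. By Lemma 1, the sum of $h$ over the coset has real part of modulus at most $|W|/q$.

Expand $|\Phi f|^2$ on each coset. Only real parts contribute, because the $\hat f_j$ are real. Summing over the cosets gives

$$\Big|\|\Phi f\|_2^2-N\|f\|_2^2\Big|\le\frac1q\sum_x\ \sum_{(j,j'):\,P_j\ne P_{j'}}|\hat f_j(x)\hat f_{j'}(x)| . \tag{4}$$

The inner sum is at most $(k-1)\sum_j\hat f_j(x)^2$, which proves part 1. A nonzero null vector therefore has $k\ge q+1$.

If only two matrices occur, the inner sum is at most

$$\tfrac12\Big(\sum_j|\hat f_j(x)|\Big)^2\le\tfrac k2\sum_j\hat f_j(x)^2 .$$

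A nonzero null vector then has $k\ge2q$, which proves part 3.

For part 2, choose $P\ne P'$ attaining $\rho_d$. By Lemma 3 they agree on a subspace $Y\subseteq W$ of index $q$. A $P$-chirp $g$ on $Y$ is thus also a $P'$-chirp. By Lemma 2, its extensions in $\Gamma_P$ and its extensions in $\Gamma_{P'}$ have the same sum. Each of these two families is a union of $q$ clusters, one for each extension of $g$ to $W$. Subtracting their indicator vectors gives the required null vector. □

### C. Proof of Proposition 1

Split $x=(u,y)$ with $u\in\mathbb F_2^d$. Summing over the last $m-d$ bits of $b$ shows that $\Phi\psi_{P,a}$ vanishes unless $y=(1,0,\dots,0)$. For that $y$ it equals

$$\sqrt L\;i^{P_{dd}}\;i^{\,uP^{[d]}u^\top+2\sum_{j<d}(a_j+P_{jd})u_j}.$$

At $u=0$ the value is $\sqrt L$ or $i\sqrt L$, so two such images are never negatives of each other. They are equal exactly when the diagonal entries $P_{dd}$ and $P'_{dd}$ agree and the two chirps in $u$ agree. A chirp determines its form, and then its linear part. This gives the stated conditions, which determine $a'$ from $a$. □

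## Appendix B: Proof of Theorem 2

A Kerdock matrix has entries $P_{jk}=\mathrm{Tr}(a_0\xi^{j+k})$. The pair $(P^{[d]},P_{dd})$ is therefore determined by $2d$ bits. Among more than $4^d$ Kerdock matrices, two satisfy (3), and Proposition 1 applies. For odd $m$ and the full frame, take $d=(m-1)/2$. This proves part 1.

For the full frame we claim that

$$2d-m-2r\le\rho_d\le\max(0,2d-m). \tag{5}$$

Deleting $m-d$ rows and $m-d$ columns lowers the rank by at most $2(m-d)$, which gives the lower bound. For the upper bound, let $\ell(x)$ be the coefficient of $\xi^{m-1}$ in $x$. The form $B_0(x,y)=\ell(xy)$ is a nonzero Kerdock form, and its $(j,k)$ entry vanishes when $j+k\le m-2$. Hence every row of $B_0^{[d]}$ with index less than $m-d$ is zero, which proves (5).

If $L\le M$, then $d\ge\lfloor m/2\rfloor$, and (5) yields $2^{-r}M\le Lq_d\le M$. Part 2 now follows from (2).

For part 3, note that $\kappa_d=2$ requires $\rho_d=0$, and that $\rho_d$ is nondecreasing in $d$. It thus suffices to show that a form (1) with $P^{[d]}=0$ for $d=\lfloor m/2\rfloor+1$ is zero. Define a linear functional on $\mathbb F_2[X,Z]$ by

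$$\Lambda(H)=\mathrm{Tr}\Big(a_0H(\xi,\xi)+\sum_{u=1}^r a_u\big(H(\xi,\xi^{2^u})+H(\xi^{2^u},\xi)\big)\Big).$$

Since $\Lambda(X^jZ^k)=P(\xi^j,\xi^k)$, it vanishes on all polynomials of degree less than $d$ in each variable.

If $r\ge1$, fix $1\le t\le r$ and set

$$E=(X+Z)\prod_{u=1}^r\big(X+Z^{2^u}\big)\prod_{1\le u\le r,\ u\ne t}\big(Z+X^{2^u}\big).$$

Its degree in each variable is at most $\Delta=2^{r+1}+r-2$. It vanishes at every point appearing in $\Lambda$ except $(\xi,\xi^{2^t})$, where it is nonzero because $2r<m$. With $d'=d-\Delta$, we obtain

$$0=\Lambda(X^jZ^kE)=\mathrm{Tr}\big(a_tE(\xi,\xi^{2^t})\,\xi^{j+2^tk}\big),\qquad 0\le j,k<d'.$$

The hypothesis $m\ge6\Delta+1$ and the bound $d\ge(m+1)/2$ give $d'\ge2\Delta+1\ge2^t$ and $3(d'-1)\ge m-1$. The exponents $j+2^tk$ therefore include $0,\dots,m-1$, and so $a_t=0$.

Thus $P$ is a Kerdock form. It satisfies $\mathrm{Tr}(a_0\xi^j)=0$ for all $j\le2d-2$, and $2d-2\ge m-1$. Hence $a_0=0$. □

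## Appendix C: Proof of Theorem 3

### A. From Kerdock Forms to Higher Orders

**Lemma 4.** *For every subspace $W\subseteq\mathbb F_N$ of codimension $r<m/2$ there is an $\mathbb F_2$-linear map $p$ from $\mathbb F_N$ onto $W$ with the following property. For every Kerdock form $B$, the form $B(p(x),p(y))$ belongs to $DG(m,r)$, and it is nonzero if $B\ne0$.*

*Proof.* Let $W'$ be the dual of $W$ under the form $\mathrm{Tr}(xy)$. Since $W'$ is a subspace of dimension $r$, the polynomial $\sigma(X)=\prod_{w\in W'}(X+w)$ has the form $\sum_{j=0}^r\sigma_jX^{2^j}$. Put

$$p(x)=\sum_{j=0}^r(\sigma_jx)^{2^{-j}} .$$

Then $\mathrm{Tr}(p(x)y)=\mathrm{Tr}(x\sigma(y))$. So the image of $p$ is the dual of $\ker\sigma=W'$, which is $W$.

Next,

$$\mathrm{Tr}\big(c\,p(x)p(y)\big)=\sum_{j,k=0}^r\mathrm{Tr}\big(c_{jk}\,x^{2^{-j}}y^{2^{-k}}\big)\quad\text{with } c_{jk}=c_{kj}.$$

The trace is invariant under squaring. Hence the term $(j,j)$ equals $\mathrm{Tr}(c_{jj}^{2^j}xy)$. For $j>k$, the terms $(j,k)$ and $(k,j)$ add up to $\mathrm{Tr}\big(c_{jk}^{2^j}(xy^{2^{j-k}}+x^{2^{j-k}}y)\big)$. The sum is therefore of the form (1).

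Its rank is that of $B$ on $W$, which is at least $m-2r>0$ if $B\ne0$. □

Apply Lemma 4 to $W=W_{m-r}$ and the form $B_0$ of Appendix B, whose rank on $W$ is at most $m-2r$. This gives $\rho_m=m-2r$, so $q_m=2^{-r}M$. Part 1 and the lower bound in part 2 follow from (2). The lower bound in part 3 follows from Theorem 2.

### B. A Dependency over a Subfield

Let $n=2^e$, $v=m/(4e)$, and $F=\mathbb F_{n^2}\subseteq\mathbb F_N$. Write $\mathrm{tr}$ and $\mathrm{tr}_0$ for the absolute traces of $F$ and $\mathbb F_n$. For $z\in F$ put $\bar z=z^n$, and let $U=\{\gamma\in F:\gamma\bar\gamma=1\}$, a group of order $n+1$.

The powers $1,\xi,\dots,\xi^{2v-1}$ form a basis of $\mathbb F_N$ over $F$. Let $\lambda(x)\in F$ be the coefficient of $\xi^{2v-1}$ in this basis, and set

$$Y=\operatorname{span}_F(1,\xi,\dots,\xi^{v}),\qquad \dim_{\mathbb F_2}Y=m/2+2e .$$

For $x\in Y$, let $x',x''\in F$ be the coefficients of $\xi^{v-1}$ and $\xi^{v}$. Then

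$$\lambda(xy)=x'y''+x''y'+\epsilon\,x''y'',\qquad x,y\in Y,$$

where $\epsilon=\lambda(\xi^{2v})$. If $\epsilon\ne0$, rescale the coordinates to $x'/\sqrt\epsilon$ and $\sqrt\epsilon\,x''$. We may thus assume $\epsilon\in\{0,1\}$.

The forms $B_\gamma(x,y)=\mathrm{tr}(\gamma^2\lambda(xy))$, for $\gamma\in U$, are $n+1$ distinct Kerdock forms on $\mathbb F_N$.

Let $G$ be a chirp on $F$ for the form $\epsilon\,\mathrm{tr}(z_1z_2)$. Since $\mathrm{tr}(1)=0$, we have $G(1)=\pm1$. After multiplying by a character we may assume $G(1)=-(-1)^{\epsilon e}$. If $z+\bar z=1$, then $\mathrm{tr}(z)=\mathrm{tr}_0(1)\equiv e\pmod 2$, and hence

$$G(z+1)=(-1)^{\epsilon\,\mathrm{tr}(z)}G(z)G(1)=-G(z). \tag{6}$$

For $\gamma\in U$ and $u\in\mathbb F_n$, define on $Y$

$$g_{\gamma,u}(x)=(-1)^{\mathrm{tr}(\gamma^2x'x''+\gamma x'+u\gamma x'')}\,G(\gamma x'').$$

This is a $B_\gamma$-chirp. For fixed $\gamma$, different values of $u$ give different functions.

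**Lemma 5.** *On $Y$ we have $\displaystyle\sum_{\gamma\in U}\sum_{u\in\mathbb F_n}(-1)^{\mathrm{tr}_0(u)}g_{\gamma,u}=0$.*

*Proof.* Fix $x$ and write $z=\gamma x''$. Since $\mathrm{tr}(uz)=\mathrm{tr}_0(u(z+\bar z))$, the inner sum equals $n\,g_{\gamma,0}(x)$ if $z+\bar z=1$, and zero otherwise. In particular all inner sums vanish if $x''=0$.

Let $x''\ne0$. As $\gamma$ runs over $U$, the element $z$ runs once over the solutions of $z\bar z=x''\overline{x''}$. Those with $z+\bar z=1$ are roots of $X^2+X+x''\overline{x''}$, and they are closed under conjugation. So either there are none, or there are exactly two, $z$ and $\bar z=z+1$. For each of them,

$$\gamma^2x''+\gamma=\gamma(z+1)=\gamma\bar z=\overline{x''},$$

and therefore $g_{\gamma,0}(x)=(-1)^{\mathrm{tr}(x'\overline{x''})}G(z)$. The two contributions cancel by (6). □

### C. Completion of the Proof

The codimension of $Y$ is $m/2-2e\ge r$. Choose $W\supseteq Y$ of codimension $r$, and let $p$ be given by Lemma 4. The subspace $Y'=p^{-1}(Y)$ has index $J=2^{m/2-2e-r}$ in $\mathbb F_N$.

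The function $g_{\gamma,u}\circ p$ is a chirp on $Y'$ for the form $P_\gamma=B_\gamma(p(\cdot),p(\cdot))\in DG(m,r)$. By Lemma 4, the forms $P_\gamma$ are distinct.

Assign the coefficient $(-1)^{\mathrm{tr}_0(u)}$ to each of the $J$ columns of $\Gamma_{P_\gamma}$ that extend $g_{\gamma,u}\circ p$. These sets of columns are disjoint for distinct pairs $(\gamma,u)$. By Lemmas 2 and 5, the resulting combination vanishes on $Y'$, and by Lemma 2 it vanishes outside $Y'$. It has

$$n(n+1)J=(1+2^{-e})\,2^{m/2-r}$$

nonzero coefficients. This proves part 2.

For part 3 we have $r=0$, so $p$ is the identity, and $m-d\le v-1$. The form $\ell(xy)$ of Appendix B is nondegenerate. Comparing degrees and dimensions gives

$$W_d=\{x:\ell(x\xi^j)=0\text{ for }0\le j<m-d\}.$$

Choose $\tau\ne0$ with $\ell(\tau x)=\mathrm{tr}(\lambda(x))$ for all $x$. For $y\in Y$ and $j\le v-2$ we have $\lambda(y\xi^j)=0$, so $\tau Y\subseteq W_d$.

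Repeat the construction with the chirps $g_{\gamma,u}(x/\tau)$ on $\tau Y$. Their forms $B_\gamma(x/\tau,y/\tau)$ are again distinct Kerdock forms. The coefficient of a column now depends only on its matrix and its restriction to $\tau Y\subseteq W_d$. The support, of size $(1+2^{-e})\sqrt N$, is therefore a union of clusters of length $L$. □

## Appendix D: Proof of Theorem 4

The upper bound follows from (2) and $\rho_d\le d$. For the lower bound we use the method of conditional expectations [15].

Define the nondecreasing function $\theta(u)=1$ for $u\le2$ and $\theta(u)=2^{(u-1)(u-2)/2}$ for $u\ge2$. For a subspace $W$ and a nonzero difference $B$ of members of $\mathcal P$, let $Z$ be the radical of $B$ restricted to $W$. Put

$$u_B(W)=\dim Z-2r,\qquad \Theta(W)=\sum_B\theta(u_B(W)).$$

Let $W$ be a proper subspace, let $w$ be uniform outside $W$, and set $W^+=W+\langle w\rangle$. Fix $B$ and write $u=u_B(W)$.

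The rank cannot drop on passing to $W^+$, so $u_B(W^+)\le u+1$. If $B(w,Z)\ne0$, the radical on $W^+$ is $\{z\in Z:B(z,w)=0\}$, and so $u_B(W^+)=u-1$.

The vectors $w$ with $B(w,Z)=0$ form a subspace containing $W$. Its codimension is at least $u$, because the radical of $B$ on $\mathbb F_2^m$ has dimension at most $2r$. Hence $B(w,Z)=0$ with probability at most $2^{-u}$. For $u\ge2$ it follows that

$$\mathbb E\,\theta(u_B(W^+))\le\theta(u-1)+2^{-u}\theta(u+1)=\big(2^{2-u}+\tfrac12\big)\theta(u)\le\tfrac34\theta(u)+\tfrac34 .$$

The last inequality is checked directly for $u=2$, $u=3$, and $u\ge4$. For $u\le1$ the expectation equals $1$, so the same bound holds. Summing over $B$ gives

$$\mathbb E\,\Theta(W^+)\le\tfrac34\Theta(W)+\tfrac34D .$$

Start from $W=\{0\}$, where $\Theta=D$, and at each step adjoin a vector $w_d$ that minimizes $\Theta(W^+)$. This takes at most $mND$ rank computations in total and keeps $\Theta\le3D$ at every step. Each $u_B$ is therefore at most $2+\sqrt{2\log_2(3D)}$, and so

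$$\rho_d\ge d-2r-2-\sqrt{2\log_2(3D)}\qquad\text{for all }d .$$

The theorem follows from $\kappa_d>2^{\rho_d/2}$ and $2^{d}=N/L$. □
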